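\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}[theorem]{Assumption}
\DeclareMathOperator{\Tr}{Tr}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\op}{\mathrm{op}}
\newcommand{\Rate}{\mathrm{Rate}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{The Price of Noncommutativity:\\ Sharp Nonconvex Rates for Adaptive Optimizers}
\author{Claude}
\date{Autonomous unpublished manuscript}

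\begin{document}
\maketitle

\begin{abstract}
Xie, Wang, Wu and Li gave a unified nonconvex analysis of AdaGrad, RMSProp, full-matrix AdaGrad and one-sided Shampoo under adaptive smoothness. Their theorem needs an almost sure bound on the gradient noise, and its rate is polynomial in the dimension $d$. We analyze the same algorithms assuming only bounded noise covariance. Up to powers of $\log d$, the rate is
\[
\sqrt{\Delta\Lambda/T}+(\Delta\Lambda\sigma^2/T)^{1/4}+\sigma\min\{\kappa,T\}^{1/12}\,T^{-1/4},
\]
where $\Delta$ is the initial gap, $\Lambda$ is the adaptive smoothness, $\sigma$ is the noise level, and $\kappa$ is at most the block size of the preconditioner. The earlier noise assumption gives $\kappa=1$, so under it the polynomial dependence on $d$ disappears. We also prove a matching lower bound for block-diagonal AdaGrad, valid for all hyperparameters. In particular, the dimension-free rate of one-sided Shampoo under bounded covariance is $T^{-1/6}$ up to logarithms, whereas that of diagonal AdaGrad is $T^{-1/4}$.
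\end{abstract}

\section{Introduction}

Many adaptive optimizers are instances of one meta-algorithm, which selects a preconditioner from a structured set $\cH$ of matrices \cite{gupta,structured}. Diagonal sets give AdaGrad \cite{duchi} and RMSProp. Noncommutative sets give full-matrix AdaGrad and one-sided Shampoo, also called ASGO \cite{structured,asgo}. Xie, Wang, Wu and Li \cite{tale} proved that the whole family converges on nonconvex losses at a rate governed by the adaptive smoothness $\Lambda$. Their stochastic theorems assume that the stochastic gradient $g_t$ and its mean $\bar g_t$ satisfy
\begin{equation}\label{eq:as}
-\Sigma_0\preceq g_tg_t^\top-\bar g_t\bar g_t^\top\preceq\Sigma_0\qquad\text{almost surely}.
\end{equation}
With tuned hyperparameters, their bound on the average gradient norm is
\begin{equation}\label{eq:old}
\frac{\xi}{\sqrt T}+\frac{\sqrt{\sigma\xi}}{T^{1/4}},\qquad
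\xi=\tilde O\big(\sqrt{\Delta\Lambda}\log d+d\,\|\Sigma_0\|_\op^{1/2}\log^2d\big).
\end{equation}
Here $\sigma$ is the noise level in the geometry of $\cH$, which can be $d$ times smaller than $d\|\Sigma_0\|_\op^{1/2}$. Condition \eqref{eq:as} excludes even Gaussian noise. A later analysis of Shampoo with momentum needs only second moments, but it uses Euclidean smoothness and has an explicit polynomial dimension factor \cite{lidonglin}. This leads to our first question.
\begin{quote}
\textbf{Q1.} \emph{Does the meta-algorithm converge under bounded covariance alone, with no polynomial dependence on the dimension?}
\end{quote}
For diagonal preconditioners the answer is known to be yes, with rate $\tilde O(T^{-1/4})$ \cite{jiang,adam}. The analysis in \cite{tale} loses only a logarithm when it passes from diagonal to general sets. One may therefore expect the diagonal rate to carry over.
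\begin{quote}
\textbf{Q2.} \emph{Under bounded covariance, is the price of noncommutativity only logarithmic?}
\end{quote}
The answers are yes to Q1 and no to Q2. Both follow from upper and lower bounds in terms of
\begin{equation}\label{eq:rate}
\Rate(\kappa):=\sqrt{\frac{\Delta\Lambda}{T}}+\Big(\frac{\Delta\Lambda\sigma^2}{T}\Big)^{1/4}+\frac{\sigma\min\{\kappa,T\}^{1/12}}{T^{1/4}},
\end{equation}
where $\kappa$ is an effective dimension of the noise inside one block of the preconditioner. Our contributions are as follows.
\begin{itemize}
\item In Section~\ref{sec:upper}, we prove the bound $O(\log^2(ed)\cdot\Rate(\kappa))$ for every well-structured $\cH$, with an absolute constant (Theorem~\ref{thm:main}, Corollary~\ref{cor:tuned}). The algorithm is unchanged and no mini-batching is used. Under \eqref{eq:as}, the theorem replaces $d\|\Sigma_0\|_\op^{1/2}$ in \eqref{eq:old} by $\sigma$.
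\item In Section~\ref{sec:lower}, we show that AdaGrad with many $m\times m$ blocks has worst-case rate $\Omega(\Rate(m))$ when $\sigma^2\le\Delta\Lambda$, however it is tuned (Theorem~\ref{thm:lower}). Thus the exponent $1/12$ is sharp. For one-sided Shampoo we obtain $\Omega(\sigma T^{-1/6})$ (Corollary~\ref{cor:shampoo}).
\item The main tool is a matrix inequality that controls the correlation between a noncommutative preconditioner and the gradient it multiplies, using only second moments (Proposition~\ref{prop:step}).
\end{itemize}

\subsection{Notations}
We write $\mathcal S_+^d$ for the positive semidefinite cone, $\ip XY=\Tr(X^\top Y)$, and $\|X\|_H^2=\ip X{HX}$. The operator, Frobenius and nuclear norms are $\|\cdot\|_\op$, $\|\cdot\|_F$ and $\|\cdot\|_{\rm nuc}$. The norm induced by $\cH\subseteq\mathcal S_+^d$ is $\|x\|_\cH=\sup\{\|x\|_H:H\in\cH,\ \Tr H\le1\}$, and $\|\cdot\|_{\cH,*}$ is its dual. The symbol $\lesssim$ hides only an absolute constant. We use standard facts of matrix analysis \cite{bhatia}: $M^{1/2}$ and $-M^{-1}$ are operator monotone, $\log\det M$ is concave, and $\Tr M^{1/2}$ is concave and subadditive.

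\section{From Diagonal to Noncommutative Preconditioners}

Section~\ref{sec:mask} describes the effect behind the last term of \eqref{eq:rate}. Section~\ref{sec:defs} gives the formal setting.

\subsection{A matrix preconditioner lets one coordinate mask another}\label{sec:mask}
Suppose the accumulated second moment is $I$ and the new gradient is $g=\alpha e_1+Re_j$ with $j\ne1$. The first coordinate of the preconditioned gradient equals
\[
\frac{\alpha}{\sqrt{1+\alpha^2}}\quad\text{for diagonal AdaGrad},\qquad
\frac{\alpha}{\sqrt{1+\alpha^2+R^2}}\quad\text{for full-matrix AdaGrad}.
\]
Now let $\alpha$ be random with positive mean, and attach a spike $\pm Re_j$ only to its positive samples. Diagonal AdaGrad ignores the spike when it updates the first coordinate. Full-matrix AdaGrad shrinks the positive samples and keeps the negative ones, so on average it moves uphill. If $j$ is uniform over $m$ coordinates, the spike adds variance at most $R^2/m$ to each of them. A covariance bound therefore allows large spikes when the block is large.

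\subsection{Smoothness and noise for well-structured sets}\label{sec:defs}
Following \cite{structured}, $\cH$ is \emph{well-structured} if $\cH=\mathcal S_+^d\cap\cK$ for a matrix algebra $\cK$ containing $I$. Replacing $\cK$ by $\cK\cap\cK^\top$, we may assume that $\cK$ is closed under transposition. Let $\Pi$ be the orthogonal projection onto $\cK$. By \cite[Lemmas A.4 and A.8]{tale},
\begin{equation}\label{eq:facts}
\arg\min_{H\in\cH}\ \ip M{H^{-1}}+\Tr H=\Pi(M)^{1/2}\quad(M\succ0),\qquad \|g\|_{\cH,*}=\Tr\Pi(gg^\top)^{1/2}.
\end{equation}

\begin{assumption}[Adaptive smoothness]\label{ass:smooth}
The loss $f$ is $C^1$ and $f(x_0)-\inf f\le\Delta$. For some $H\in\cH$ with $\Tr H\le\Lambda$, we have $|f(y)-f(x)-\ip{\nabla f(x)}{y-x}|\le\frac12\|y-x\|_H^2$ for all $x,y$.
\end{assumption}
For $C^2$ losses this is the condition $-H\preceq\nabla^2f\preceq H$ of \cite{structured,tale}.

Fix an orthogonal decomposition of $\R^d$ into subspaces that are invariant under $\cH$, and call them \emph{blocks}. The trivial decomposition is allowed. Write $\E_t$ for expectation given the history before $g_t$ is drawn, and put $\bar g_t=\nabla f(x_t)$ and $n_t=g_t-\bar g_t$.

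\begin{assumption}[Bounded covariance]\label{ass:noise}
There is $\Sigma\in\cH$ with $\Tr\Sigma^{1/2}\le\sigma$ such that $\E_tn_t=0$ and $\E_t\Pi(n_tn_t^\top)\preceq\Sigma$ for all $t$.
\end{assumption}

We say that the noise has \emph{effective dimension at most} $\kappa\ge1$ if the following holds for each $t$ and each block: on that block, $\Pi(n_tn_t^\top)\preceq\zeta^2\Sigma$ for a random scalar $\zeta\ge0$ with $\E_t\zeta^2\le\kappa$. This is not an additional hypothesis, as part (a) below shows.

\begin{proposition}\label{prop:kappa}
(a) Under Assumption~\ref{ass:noise}, one may take $\kappa$ to be the largest block dimension. This is $1$ for diagonal preconditioners and $d_L$ for one-sided Shampoo, where $\cH=\mathcal S_+^{d_L}\otimes I_{d_R}$.

(b) Unbiased gradients that obey \eqref{eq:as} satisfy Assumption~\ref{ass:noise} with $\Sigma=\Pi(\Sigma_0)$, $\kappa=1$, and $\sigma=\Tr\Pi(\Sigma_0)^{1/2}\le d\|\Sigma_0\|_\op^{1/2}$.
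\end{proposition}
The proof is in Appendix~\ref{app:aux}.

\section{Unified Analysis under Bounded Covariance}\label{sec:upper}

\subsection{The meta-algorithm}
Given $\eta,\epsilon>0$ and $\beta\in(0,1]$, the \emph{weighted} variant of \cite[Algorithm 1]{tale} starts from $M_{-1}=0$ and iterates
\begin{equation}\label{eq:alg}
M_t=\beta M_{t-1}+g_tg_t^\top,\qquad V_t=(\Pi(M_t)+\epsilon I)^{1/2},\qquad x_{t+1}=x_t-\eta V_t^{-1}g_t.
\end{equation}
The \emph{cumulative} variant is the case $\beta=1$. As observed in \cite{tale}, the exponential moving average (EMA) variant with parameters $(\eta,\epsilon)$ is \eqref{eq:alg} with parameters $(\eta/\sqrt{1-\beta},\epsilon/(1-\beta))$. Hence the next theorem covers all three.

\subsection{Convergence rate in the stochastic nonconvex setting}

\begin{theorem}\label{thm:main}
Let $\cH$ be well-structured. Suppose that Assumptions~\ref{ass:smooth} and~\ref{ass:noise} hold and that the noise has effective dimension at most $\kappa$. For any $\eta,\epsilon>0$, $\beta\in(0,1]$ and $T\ge1$, put
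\begin{gather*}
\tau=\min\{T,(1-\beta)^{-1}\},\qquad \nu=1+T\log(1/\beta),\qquad \gamma=\min\{\kappa,\tau\}^{1/6},\\
\Theta=\Delta/\eta+\nu(\eta\Lambda+\sigma\sqrt\tau+d\sqrt\epsilon),\qquad \ell=\log(e+\Theta/\sqrt\epsilon).
\end{gather*}
Then the iterates of \eqref{eq:alg} satisfy
\[
\frac1T\sum_{t=0}^{T-1}\E\|\nabla f(x_t)\|_{\cH,*}\lesssim\frac{\sqrt\tau}{T}\,\xi+\sqrt{\frac{(\sigma\sqrt\tau+d\sqrt\epsilon)\,\xi}{T}},
\qquad \xi=\frac\Delta\eta+\ell(\ell+\nu)(\eta\Lambda+\gamma\sigma).
\]
\end{theorem}

The bound has the form of \cite[Theorem C.2]{tale}, with $\gamma\sigma$ in place of $d\|\Sigma_0\|_\op^{1/2}$. Under the hypothesis of that theorem we have $\gamma=1$, by Proposition~\ref{prop:kappa}. The number of logarithms is the same as there for general $\cH$. For commutative $\cH$ the earlier analyses save one logarithm, which we do not recover.

\begin{corollary}\label{cor:tuned}
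Let $\Delta,\Lambda>0$, $T\ge2$, $\beta\in[1-1/T,1]$ and $\ell_d=\log(ed)$. Choose $\eta=\sqrt{\Delta/\Lambda}/\ell_d$ and $\sqrt\epsilon=(\sqrt{\Delta\Lambda}+\sigma\sqrt T)/d$. Then, with $z=\ell_d\min\{\kappa,T\}^{1/12}T^{-1/4}$,
\[
\frac1T\sum_{t=0}^{T-1}\E\|\nabla f(x_t)\|_{\cH,*}\lesssim
\ell_d\sqrt{\frac{\Delta\Lambda}T}+\sqrt{\ell_d}\Big(\frac{\Delta\Lambda\sigma^2}T\Big)^{1/4}+\sigma(z+z^2)\lesssim\ell_d^2\cdot\Rate(\kappa).
\]
\end{corollary}

For $\sigma=0$ the rate is $O(\ell_d\sqrt{\Delta\Lambda/T})$. This removes the logarithms of $T$ and of the problem parameters that are hidden in \cite[Theorem 3.2]{tale}. Both results are proved in Appendix~\ref{app:upper}.

\subsection{Technical contribution: a decorrelation inequality}
The difficulty is that $V_t$ depends on $g_t$. Since Ward, Wu and Bottou \cite{ward}, the usual remedy is to compare $V_t$ with a surrogate in which $g_tg_t^\top$ is replaced by a bound on its mean. Masking can make the true progress much smaller than this surrogate predicts. We therefore inflate the surrogate by a factor $r$, which is used only in the analysis, and charge the error to a potential.

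For $0\prec B\preceq A$ and $C\succeq0$, let $R_s=(B+s^2I)^{-1}$ and $Q_s=I-R_s^{-1/2}(A+s^2I)^{-1}R_s^{-1/2}$. Define
\[
\Omega_C(B,A)=\frac2\pi\int_0^\infty\Tr\big[(R_s^{1/2}C^2R_s^{1/2})^{1/2}Q_s\big]\,ds .
\]
This quantity behaves like an increment of $\Tr[C\log A]$, even when the matrices do not commute.

\begin{lemma}\label{lem:pot}
(a) Let $A_{-1}=\epsilon I$ and $\beta A_{t-1}\preceq B_t\preceq A_t$ for $0\le t<T$. Then
\[
\sum_{t<T}\Omega_C(B_t,A_t)\le\Tr C\cdot\big(\log(\|A_{T-1}\|_\op/\epsilon)+T\log(1/\beta)\big).
\]
(b) Let $B\succeq\epsilon I$, $A=B+GG^\top$, $H\succeq0$ and $\bar s>0$. Then
\[
\|A^{-1/2}G\|_H^2\le2\operatorname{arsinh}(\bar s/\sqrt\epsilon)\,\Omega_H(B,A)+\frac{2\Tr H}{\bar s}\ip G{A^{-1/2}G}.
\]
\end{lemma}

\begin{proposition}\label{prop:step}
Let $B\succeq\epsilon I$ be deterministic. Let $G$ be a random matrix with mean $\bar G$ and $\E(G-\bar G)(G-\bar G)^\top\preceq\Sigma$, where $\Tr\Sigma^{1/2}\le\sigma$. Put $A=B+GG^\top$ and
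\[
p_\rho=\ip{\bar G}{(B+\rho^2\Sigma+\rho^2\bar G\bar G^\top)^{-1/2}\bar G}\qquad(\rho>0).
\]
For every $r\ge300$ and every integer $J\ge0$ with $2^J\ge r\sigma/\sqrt\epsilon$,
\[
\E\ip{\bar G}{A^{-1/2}G}\ge\frac{p_r}4-22(J+1)\,r\,\E\,\Omega_{\Sigma^{1/2}}(B,A)-\min\Big\{\frac{2\,\E\ip G{A^{-1/2}G}}{r^2},\ \frac{4\sigma}{r^5}\Big\}.
\]
The minimum can be dropped if $(G-\bar G)(G-\bar G)^\top\preceq\zeta^2\Sigma$ with $\E\zeta^2\le\kappa$, where $\kappa\ge1$ and $r\ge300\kappa^{1/6}$.
\end{proposition}

Over $T$ steps of the cumulative variant, the two errors are about $r\sigma$ and $T\sigma/r^5$. They balance at $r=T^{1/6}$, which explains the value of $\gamma$. The proofs are in Appendix~\ref{app:ineq}.

\section{Cost of Noncommutativity}\label{sec:lower}

We now show that $\gamma$ reflects the behavior of the algorithm. Let $\cH_{m,k}$ be the set of positive semidefinite block-diagonal matrices with $k$ blocks of size $m$. Its dual norm is the sum of the Euclidean norms of the blocks.

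\begin{theorem}\label{thm:lower}
Let $m,T\ge1$, $k\ge2500T^2$, $\cH=\cH_{m,k}$ and $0<\sigma^2\le\Delta\Lambda$. For every $\eta,\epsilon>0$, there are a loss and a stochastic gradient oracle satisfying Assumptions~\ref{ass:smooth} and~\ref{ass:noise} on which the cumulative variant has
\[
\frac1T\sum_{t=0}^{T-1}\E\|\nabla f(x_t)\|_{\cH,*}\gtrsim\Rate(m).
\]
The law of the oracle's output depends only on the query point.
\end{theorem}

Since $\kappa\le m$, this matches Corollary~\ref{cor:tuned} up to $\log^2(ed)$, for every block size. The large number of blocks is needed only to rule out a large $\epsilon$, for which the algorithm resembles SGD.

\begin{corollary}\label{cor:shampoo}
Let $k=2500T^2$ and $0<\sigma^2\le\Delta\Lambda$. For cumulative one-sided Shampoo on $Tk\times k$ matrices and every $\eta,\epsilon>0$, the worst-case rate under Assumptions~\ref{ass:smooth} and~\ref{ass:noise} is $\Omega(\sigma T^{-1/6})$.
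\end{corollary}

Take $\sigma^2=\Delta\Lambda$. On the same problem class, normalized steepest descent with momentum, which here is Muon, attains $O(\sigma T^{-1/4})$ \cite[Theorem 4.6 and Proposition A.10]{tale}. So the two methods are separated by a power of $T$. The proofs for this section are in Appendix~\ref{app:lower}.

\section{Related Work}

\paragraph{Diagonal preconditioners.}
Nonconvex rates under coordinate-wise smoothness and variance are given in \cite{jiang,liupanzhang,adam}. This is the case $m=1$ of our setting.

\paragraph{Matrix preconditioners.}
The closest work is \cite{tale}. We take from it the framework, the reduction to the weighted variant, and the idea of treating $A^{-1/2}$ through its resolvent integral. Lemma~\ref{lem:pot} plays the role of its Lemma 3.3. Li, Dong and Lin \cite{lidonglin} analyze Shampoo with momentum and weight decay under bounded covariance. Their nuclear-norm rate is $O(\sqrt{d_L+d_R}\,T^{-1/4})$, with smoothness and variance measured in the Frobenius norm; see also \cite{sunlilin}. Gratton and Toint \cite{gratton} give a unified theory under oracle conditions stronger than bounded variance. Dimension-independent guarantees for nonsmooth problems are known for a different algorithm, Leon, combined with an online-to-nonconvex conversion \cite{leon,kovalev}.

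\paragraph{Lower bounds.}
Arjevani et al.\ \cite{arjevani} established the optimal Euclidean rate $T^{-1/4}$. We use their device of an oracle that rarely returns a nonzero value. Algorithm-specific bounds for scalar and diagonal methods appear in \cite{jiang,crawshaw}, and Tao et al.\ \cite{tao} separate Muon from SGD. The fact that normalizing skewed noise can reverse the mean update underlies the counterexample of Reddi, Kale and Kumar \cite{reddi}. In our construction the reversal comes from noise in other coordinates.

\section{Conclusion}
Adaptive smoothness and bounded covariance suffice for the convergence of the meta-algorithm, with only logarithmic dependence on the dimension. Blocks of size $m$ cost a factor $\min\{m,T\}^{1/12}$ in one term of the rate, and this cost is unavoidable. Our lower bound concerns the average gradient norm of the cumulative variant. The exact power of $\log d$, and the effect of momentum, remain open.

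\appendix

\section{Auxiliary Results}\label{app:aux}

The following standard representation of $\Pi$ lets us treat every $\cH$ like one-sided Shampoo.

\begin{lemma}\label{lem:lift}
There is a linear map $x\mapsto\hat x$ from $\R^d$ to $\R^{d\times n}$, for some $n$, such that $\hat x\hat x^\top=\Pi(xx^\top)$ and $\ip{\hat x}{M\hat y}=x^\top My$ for all $M\in\cK$. In particular, $\Pi$ preserves the order $\preceq$, and $\|x\|_{\cH,*}=\|\hat x\|_{\rm nuc}$.
\end{lemma}
\begin{proof}
Let $\mathcal O$ be the compact group of orthogonal matrices that commute with $\cK$. It spans the commutant of $\cK$. Indeed, the commutant is closed under transposition. Its symmetric elements are combinations of their spectral projections $F$, and $I,2F-I\in\mathcal O$. Each skew element $Y$ is the derivative at $u=0$ of $e^{uY}\in\mathcal O$.

By the double commutant theorem, the matrices fixed by all maps $M\mapsto OMO^\top$ with $O\in\mathcal O$ are exactly those of $\cK$. So the Haar average of these maps is $\Pi$. By Carath\'eodory's theorem, $\Pi(M)=\sum_{i\le n}c_iO_iMO_i^\top$ for a fixed finite convex combination. Take $\hat x=[\sqrt{c_1}O_1x,\dots,\sqrt{c_n}O_nx]$ and use \eqref{eq:facts}.
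\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:kappa}]
(a) Restrict all matrices to one block. The range of $\Pi(n_tn_t^\top)$ lies almost surely in that of $\Sigma$. Hence $\zeta^2=\Tr[\Sigma^\dagger\Pi(n_tn_t^\top)]$ is admissible, and $\E_t\zeta^2\le\operatorname{rank}\Sigma$.

(b) Let $\Sigma_\delta=\Sigma_0+\delta I$. The matrix $\Sigma_\delta^{-1/2}(g_tg_t^\top-\bar g_t\bar g_t^\top)\Sigma_\delta^{-1/2}$ is at most $I$ and has at most one positive eigenvalue. Its trace is therefore at most $1$. Taking expectations gives $\E_t[n_t^\top\Sigma_\delta^{-1}n_t]\le1$. Put $\zeta^2=\lim_{\delta\downarrow0}n_t^\top\Sigma_\delta^{-1}n_t$. Then $\E_t\zeta^2\le1$ by monotone convergence, and $n_tn_t^\top\preceq\zeta^2\Sigma_0$. Apply $\Pi$, and note that $\Pi(\Sigma_0)\preceq\|\Sigma_0\|_\op I$.
\end{proof}

\section{Proof for the matrix inequalities}\label{app:ineq}

Write $h(x)=x/(1+x)$ and $\cI[\varphi]=\frac2\pi\int_0^\infty\varphi(s)\,ds$. Then $\cI[(M+s^2I)^{-1}]=M^{-1/2}$ for $M\succ0$. When $A=B+GG^\top$, we suppress $s$ and put
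\[
R=R_s,\quad Z=R^{1/2}G,\quad W=(I+Z^\top Z)^{-1},\quad U=ZW^{1/2},\quad P=U^\top U=I-W,\quad Q=UU^\top .
\]
Then $Q=h(ZZ^\top)=Q_s$, $\|U\|_\op\le1$, $W\preceq I$ and $Q\preceq ZZ^\top$. Also $(A+s^2I)^{-1}G=R^{1/2}ZW$, so
\begin{equation}\label{eq:res}
A^{-1/2}G=\cI[R^{1/2}ZW],\qquad \ip G{A^{-1/2}G}=\cI[\Tr P].
\end{equation}

\subsection{The potential}

\begin{proof}[Proof of Lemma~\ref{lem:pot}]
(a) Since $\int_0^\infty\log(1+x/s^2)\,ds=\pi\sqrt x$, we have
\[
\Phi_\rho(A):=\Tr(A+\rho^2C^2)^{1/2}-\Tr A^{1/2}=\tfrac12\,\cI\big[\log\det(I+\rho^2C(A+s^2I)^{-1}C)\big].
\]
For $A,B\succ0$ define $\Psi(B,A)=\int_0^\infty(\Phi_\rho(B)-\Phi_\rho(A))\rho^{-2}d\rho$. The integral converges, because $\Phi_\rho(A)=O(\rho^2)$ near $0$ and $|\Phi_\rho(A)-\rho\Tr C|\le\Tr A^{1/2}$. It satisfies $\Psi(A,A'')=\Psi(A,A')+\Psi(A',A'')$. The identity $\Phi_\rho(cA)=\sqrt c\,\Phi_{\rho/\sqrt c}(A)$ and a change of variables give
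\[
\Psi(A,cA)=\lim_{u\to\infty}\int_{u/\sqrt c}^u\Phi_\rho(A)\frac{d\rho}{\rho^2}=\tfrac12\Tr C\cdot\log c .
\]
Now let $B\preceq A$, $L=\rho R_s^{1/2}C$ and $S=R_s^{1/2}C^2R_s^{1/2}$. Concavity of $\log\det$ gives
\[
\log\det(I+L^\top L)-\log\det(I+L^\top(I-Q_s)L)\ge\Tr[(I+L^\top L)^{-1}L^\top Q_sL]=\Tr[h(\rho^2S)Q_s].
\]
Integrate over $s$ and $\rho$, using $\int_0^\infty h(\rho^2x)\rho^{-2}d\rho=\frac\pi2\sqrt x$. This yields $\Psi(B,A)\ge\frac\pi4\Omega_C(B,A)\ge0$. Consequently
\[
\frac\pi4\sum_t\Omega_C(B_t,A_t)\le\sum_t\Psi(\beta A_{t-1},A_t)\le\frac T2\Tr C\cdot\log\frac1\beta+\Psi(\epsilon I,\|A_{T-1}\|_\op I),
\]
which proves (a).

(b) Let $S=R^{1/2}H^2R^{1/2}$ and $w=(s^2+\epsilon)^{1/2}$. Since $w^2R\preceq I$, we have $(wR^{1/2}HR^{1/2})^2\preceq S$, and so $wR^{1/2}HR^{1/2}\preceq S^{1/2}$. As $ZW^2Z^\top\preceq Q$, it follows that $w\|R^{1/2}ZW\|_H^2\le\Tr[S^{1/2}Q]$.

Split the first integral in \eqref{eq:res} at $\bar s$. By Cauchy--Schwarz, the part with $s\le\bar s$ has squared $H$-norm at most $\frac2\pi\operatorname{arsinh}(\bar s/\sqrt\epsilon)\,\Omega_H(B,A)$. The other part is $\varphi(A)G$, where $0\le\varphi(x)\le\min\{x^{-1/2},1/\bar s\}$. Its squared $H$-norm is at most $\|H\|_\op\ip G{A^{-1/2}G}/\bar s$.
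\end{proof}

\subsection{The decorrelation inequality}

In the setting of Proposition~\ref{prop:step}, fix $s$ and put
\[
X=R^{1/2}\bar G,\qquad N=Z-X,\qquad S=R^{1/2}\Sigma R^{1/2},\qquad \omega=\E\Tr[S^{1/2}Q].
\]
The matrices $X$ and $S$ are deterministic, $\E N=0$, and $\E NN^\top\preceq S$. Also $\bar\Omega:=\E\,\Omega_{\Sigma^{1/2}}(B,A)=\cI[\omega]$. For a matrix $Y$ with singular values $s_i$, let $[Y]_\mu=\sum_i\min\{s_i^2,\mu^2\}$. This is nondecreasing in $\mu$ and in $Y^\top Y$. Finally, set
\[
\lambda=1/r,\quad K=(I+r^2S)^{-1/2},\quad a_\rho=[(I+\rho^2S)^{-1/2}X]_{1/\rho},\quad a=a_r,\quad b=[KX]_1 .
\]
We first deduce the proposition from Lemmas~\ref{lem:high} and~\ref{lem:low}, which are proved afterwards.

\begin{proof}[Proof of Proposition~\ref{prop:step}]
Let $Y=(I+\rho^2S)^{-1/2}X$ and $u>0$. The quantity
\[
\ip Y{(I+u^2YY^\top)^{-1}Y}=\ip{\bar G}{(B+s^2I+\rho^2\Sigma+u^2\bar G\bar G^\top)^{-1}\bar G}
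\]
lies between $\frac12[Y]_{1/u}$ and $[Y]_{1/u}$. Integrating over $s$ and using operator monotonicity, we get
\begin{equation}\label{eq:int}
p_\rho\le\cI[a_\rho]\le2p_\rho,\qquad \cI[b]\le2\ip{\bar G}{(B+r^2\Sigma+\bar G\bar G^\top)^{-1/2}\bar G}\le2rp_r .
\end{equation}
Similarly, $\cI[\Tr S(I+r^6S)^{-1}]=\Tr[\Sigma(B+r^6\Sigma)^{-1/2}]\le\sigma/r^3$. Moreover, $\rho p_\rho$ is nondecreasing in $\rho$, because $(\rho^{-2}B+\Sigma+\bar G\bar G^\top)^{-1/2}$ is.

By \eqref{eq:res}, the quantity to be bounded equals $\cI[\E\ip X{(I-K^2)ZW}]+\cI[\E\ip{KX}{KZW}]$. By Lemma~\ref{lem:high} and Cauchy--Schwarz, the first term is at least
\[
-2\sqrt{2(J+1)rp_r\bar\Omega}\ge-p_r/8-16(J+1)r\bar\Omega .
\]
By Lemma~\ref{lem:low}, the second term is at least $p_r/2-\cI[\cE]$. The three bounds in that lemma show that $\cI[\cE]$ is at most, respectively,
\[
2r^{-2}\E\ip G{A^{-1/2}G},\qquad 2r\bar\Omega+\frac{24p_r}r+\frac{4\sigma}{r^5},\qquad 6r\bar\Omega+\frac{30p_r}r+\frac{p_r}{50}.
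\]
For $r\ge300$, the total coefficient of $p_r$ in each of these is at most $1/8$. The claims follow.
\end{proof}

\begin{lemma}\label{lem:split}
Let $K'$ be deterministic and symmetric with $K'SK'\preceq\mu^2I$, and let $q=\E\|K'U\|_F^2$. Then:
\begin{enumerate}
\item[(i)] $\E\ip{K'X}{K'ZW}\ge-\sqrt{q\,[K'X]_\mu}$;
\item[(ii)] $\E\|K'NW^{1/2}\|_F^2\le2q+2[K'X]_\mu$;
\item[(iii)] $\|\E[K'NY]\|_F^2\le\mu^2\E\|Y\|_F^2$ for every bounded random matrix $Y$.
\end{enumerate}
\end{lemma}
\begin{proof}
Let $F$ project onto the left singular vectors of $K'X$ with singular value above $\mu$. Put $Y_0=(I-F)K'X-FK'N$. Then $\E\|Y_0\|_F^2\le\|(I-F)K'X\|_F^2+\mu^2\Tr F=[K'X]_\mu$. Moreover,
\[
K'XW^{1/2}=Y_0W^{1/2}+FK'U,\qquad K'NW^{1/2}=(I-F)K'U-Y_0W^{1/2}.
\]
The first identity gives $\ip{K'X}{K'ZW}=\ip{Y_0W^{1/2}}{K'U}+\|FK'U\|_F^2$, and (i) follows by Cauchy--Schwarz. The second identity gives (ii). For (iii), let $M$ be deterministic. Then
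\[
\ip M{\E[K'NY]}=\E\ip{N^\top K'M}Y\le\mu\|M\|_F(\E\|Y\|_F^2)^{1/2}.\qedhere
\]
\end{proof}

\begin{lemma}\label{lem:high}
With $\rho_j=2^{-j}r$, we have $\E\ip X{(I-K^2)ZW}\ge-2\big(\omega\sum_{j=0}^J\rho_ja_{\rho_j}\big)^{1/2}$.
\end{lemma}
\begin{proof}
Let $D_0$ be the spectral projection of $S^{1/2}$ for $[0,1/r]$. For $1\le j\le J$, let $D_j$ be the one for $(1/(2\rho_j),1/\rho_j]$. These sum to $I$, since $\|S\|_\op^{1/2}\le\sigma/\sqrt\epsilon\le1/\rho_J$. Put $K_j=h(r^2S)^{1/2}D_j$, so that $\sum_jK_j^2=I-K^2$. Scalar inequalities on the spectrum of $S$ give
\[
K_jSK_j\preceq\rho_j^{-2}I,\qquad K_j^2\preceq2\rho_jS^{1/2}D_j,\qquad K_j^2\preceq2(I+\rho_j^2S)^{-1}.
\]
Let $\omega_j=\E\Tr[S^{1/2}D_jQ]$, so that $\sum_j\omega_j=\omega$. Lemma~\ref{lem:split}(i) gives $\E\ip{K_jX}{K_jZW}\ge-(2\rho_j\omega_j\cdot2a_{\rho_j})^{1/2}$. Sum over $j$ and apply Cauchy--Schwarz.
\end{proof}

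\begin{lemma}\label{lem:low}
We have $\E\ip{KX}{KZW}\ge a/2-\cE$, where $\cE$ satisfies:
\begin{enumerate}
\item[(A)] $\cE\le2r^{-2}\E\Tr P$;
\item[(B)] $\cE\le2r\omega+12r^{-2}b+4r^{-2}\Tr[S(I+r^6S)^{-1}]$;
\item[(C)] $\cE\le6r\omega+15r^{-2}b+a/100$, if $NN^\top\preceq\zeta^2S$, $\E\zeta^2\le\kappa$, $\kappa\ge1$ and $r\ge300\kappa^{1/6}$.
\end{enumerate}
\end{lemma}
\begin{proof}
\emph{Definition of $\cE$ and proof of (A).}
Let $\chi(x)=\min\{1,\lambda^2/x\}$, with $\chi(0)=1$. Put $\Gamma=\chi(KXX^\top K)$ and $M=X^\top K\Gamma KX$. The singular value decomposition of $KX$ shows that
\[
0\preceq M\preceq\lambda^2I,\qquad\Tr M=a,\qquad\|\Gamma KX\|_F^2\le a,\qquad\lambda^2\Tr(I-\Gamma)\le a .
\]
The symmetric bilinear form $(Y,Y')=\ip{KY}{(I-\Gamma)KY'W}$ is positive semidefinite. Hence $(X,Z)=(X,X)+(X,N)\ge-\frac14(N,N)$. Since $KSK\preceq\lambda^2I$, we have $\E(N,N)\le a$, and so $\E(X,Z)\ge-a/4$.

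Next put $\Xi=\E[KNP]$. Using $W=I-P$ and $\E N=0$,
\[
\E\ip{KX}{\Gamma KZW}=a-\E\Tr[MP]-\ip{\Gamma KX}\Xi\ge\tfrac34a-\E\Tr[MP]-\|\Xi\|_F^2 .
\]
Adding the two estimates proves the first claim with
\[
\cE=\E\Tr[MP]+\|\Xi\|_F^2 .
\]
Each term is at most $\lambda^2\E\Tr P$. For the second, use Lemma~\ref{lem:split}(iii) and $P^2\preceq P$. This proves (A).

\emph{A projection on which $Z$ is small.}
For $0<\mu\le\lambda$, let $F_\mu$ be the spectral projection of $S^{1/2}$ for $[0,\mu]$. Then $F_\mu\preceq2K^2$, so $[F_\mu X]_1\le2b$. Obtain the projection $L_\mu\preceq F_\mu$ by removing the left singular vectors of $F_\mu X$ with singular value above $\mu$. Then
\[
\|L_\mu X\|_\op\le\mu,\qquad \|L_\mu X\|_F^2\le2b .
\]
A removed unit vector $v$ with singular value $x>\mu$ satisfies $\E[v^\top Qv]\le\min\{1,x^2+\mu^2\}\le2\min\{1,x^2\}$. Together with $I-F_\mu\preceq S^{1/2}/\mu$, this gives
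\begin{equation}\label{eq:loud}
\E\|(I-L_\mu)U\|_F^2\le\omega/\mu+4b .
\end{equation}

\emph{Proof of (B).}
Take $\mu=\lambda^3$. We have $\E\|L_\mu U\|_F^2\le\E\|L_\mu Z\|_F^2\le2b+\Tr[F_\mu S]$, and $F_\mu\preceq2(I+r^6S)^{-1}$. By \eqref{eq:loud},
\[
\E\Tr P\le r^3\omega+6b+2\Tr[S(I+r^6S)^{-1}].
\]
Substitute this into (A).

\emph{Proof of (C).}
Now $\|L_\mu Z\|_\op\le\mu(1+\zeta)$, so $\E\|L_\mu Z\|_\op^2\le4\kappa\mu^2$. We use the decomposition
\begin{equation}\label{eq:P}
P=U^\top(I-L_\mu)U+W^{1/2}(L_\mu Z)^\top U .
\end{equation}
Its first term lies between $0$ and $I$, and \eqref{eq:loud} bounds its expected trace. Its second term equals $U^\top L_\mu U$ and has operator norm at most $\|L_\mu Z\|_\op^2$. Taking $\mu=\lambda^3$ gives
\[
\E\Tr[MP]\le r\omega+4r^{-2}b+4\kappa r^{-6}a .
\]
To bound $\Xi$, let $\lambda_j=2^{-j}\lambda$. Let $D_0$ be the spectral projection of $S^{1/2}$ for $(\lambda/2,\infty)$. For $j\ge1$, let $D_j$ be the one for $(\lambda_j/2,\lambda_j]$. The columns of $N$ lie in the range of $S$, so $\|\Xi\|_F^2=\sum_j\|D_j\Xi\|_F^2$. The matrix $K_j=D_jK$ satisfies
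\[
K_jSK_j\preceq\lambda_j^2I,\qquad K_j^2\preceq2S^{1/2}/\lambda_j,\qquad[K_jX]_{\lambda_j}\le a .
\]
Lemma~\ref{lem:split}(ii) gives $\E\|K_jNW^{1/2}\|_F^2\le4\omega/\lambda_j+2a$. Insert \eqref{eq:P}, with $\mu=\mu_j:=\lambda^2\lambda_j$, into $D_j\Xi=\E[K_jNP]$. Apply Lemma~\ref{lem:split}(iii) to the first term and Cauchy--Schwarz to the second:
\[
\|D_j\Xi\|_F^2\le2\lambda_j^2\Big(\frac\omega{\mu_j}+4b\Big)+2\Big(\frac{4\omega}{\lambda_j}+2a\Big)4\kappa\mu_j^2 .
\]
Summing the geometric series,
\[
\|\Xi\|_F^2\le(4+64\kappa r^{-6})r\omega+11r^{-2}b+22\kappa r^{-6}a .
\]
Since $\kappa r^{-6}\le300^{-6}$, (C) follows.
\end{proof}

\section{Unified proof for the upper bound}\label{app:upper}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
\emph{Setup.}
Let $G_t$ and $\bar G_t$ be the images of $g_t$ and $\bar g_t$ under Lemma~\ref{lem:lift}. Put $A_t=V_t^2$, $A_{-1}=\epsilon I$ and $B_t=\beta\Pi(M_{t-1})+\epsilon I$. Then $A_t=B_t+G_tG_t^\top$ and $B_t\succeq\beta A_{t-1}$, and $B_t$ is determined by the past. Since $\|V_t^{-1}g_t\|_2^2=\Tr[A_t^{-1}G_tG_t^\top]\le d$, the iterates are bounded and all expectations below are finite.

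Let $w_t=1-\beta$ for $t<T-1$, and $w_{T-1}=1$. Summing geometric series, for each $i<T$,
\begin{equation}\label{eq:w}
\sum_{t\ge i}w_t\beta^{t-i}=1,\qquad\sum_{t\ge i}w_t\beta^{(t-i)/2}\le2,\qquad\sum_tw_t\le\frac{2T}\tau\le2\nu .
\end{equation}
Define $\cV=\sum_tw_t\E\Tr V_t$. We claim that
\begin{equation}\label{eq:V}
\sum_t\E\ip{G_t}{V_t^{-1}G_t}\le2\cV,\qquad\sum_t\E\Tr V_t\le\tau\cV .
\end{equation}
Concavity gives $\ip{G_t}{V_t^{-1}G_t}\le2\Tr(V_t-B_t^{1/2})$, and $B_t^{1/2}\succeq\beta V_{t-1}$. Summing proves the first bound. For the second, $w_t\ge1-\beta$ gives the bound $\cV/(1-\beta)$. Also $\beta^{t-i}V_i\preceq V_t$ for $t\ge i$, so \eqref{eq:w} gives $\E\Tr V_i\le\cV$ for each $i$, and hence the bound $T\cV$.

Let $\ell_0=\log(e+(\cV+\Theta)/\sqrt\epsilon)$, and define $\xi_0$ like $\xi$ with $\ell_0$ in place of $\ell$. Let $p_{r,t}$ be the quantity $p_r$ for $(B_t,\bar G_t)$, and put $\cP_r=\sum_t\E p_{r,t}$.

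\emph{Step 1: descent.}
By Lemma~\ref{lem:pot}(a) and Jensen's inequality, $\sum_t\E\,\Omega_C(B_t,A_t)\le(2\ell_0+\nu)\Tr C$ for every fixed $C\succeq0$. Lemma~\ref{lem:pot}(b) with $\bar s=\cV$ and \eqref{eq:V} then give $\sum_t\E\|V_t^{-1}g_t\|_H^2\lesssim\ell_0(\ell_0+\nu)\Lambda$. By Assumption~\ref{ass:smooth},
\[
\sum_t\E\ip{\bar G_t}{V_t^{-1}G_t}\le\frac\Delta\eta+\frac\eta2\sum_t\E\|V_t^{-1}g_t\|_H^2\lesssim\xi_0 .
\]
Apply Proposition~\ref{prop:step} conditionally at each step, with $300\le r\le300\gamma$. Since $r\sigma\le300\Theta$, we can take $J+1\lesssim\ell_0$. The terms containing $\Omega$ then sum to $O(\xi_0)$. We obtain
\begin{equation}\label{eq:Pr}
\cP_{300}\le O(\xi_0)+16\cV/300^2,\qquad\cP_{300\gamma}\lesssim\xi_0 .
\end{equation}
The first bound uses the first entry of the minimum and \eqref{eq:V}. For the second bound there are two cases. If $\gamma=\tau^{1/6}$, the second entry of the minimum sums to at most $4T\sigma/\gamma^5=4\gamma\sigma T/\tau\le4\xi_0$. If $\gamma=\kappa^{1/6}$, apply the last statement of the proposition to the rows of $G_t$ in each block, and add the results. This is valid because $B_t$, $A_t$, $\Sigma$ and $\bar G_t\bar G_t^\top$ lie in $\cH$, so each term of the inequality is additive over blocks.

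\emph{Step 2: the size of the preconditioner.}
Put
\[
\bar M_t=\sum_{i\le t}\beta^{t-i}\bar G_i\bar G_i^\top,\qquad\cU=\sum_tw_t\E\Tr\bar M_t^{1/2},\qquad\cN=\frac{2T}\tau(\sigma\sqrt\tau+d\sqrt\epsilon).
\]
The number $\Tr V_t$ is the nuclear norm of $[\sqrt\epsilon I,\beta^{t/2}G_0,\dots,\beta^{1/2}G_{t-1},G_t]$. By the triangle inequality,
\[
\Tr V_t\le d\sqrt\epsilon+\Tr\bar M_t^{1/2}+\Tr\Big(\sum_{i\le t}\beta^{t-i}\Pi(n_in_i^\top)\Big)^{1/2}.
\]
By concavity, the last term has mean at most $\sigma\sqrt\tau$. Hence $\cV\le\cU+\cN$.

Let $r=300$ and $Y_t=(A_t+r^2\Sigma+r^2\bar M_t)^{1/2}$. For $i\le t$ we have $Y_t^2\succeq\beta^{t-i}(B_i+r^2\Sigma+r^2\bar G_i\bar G_i^\top)$. By Cauchy--Schwarz,
\[
(\Tr\bar M_t^{1/2})^2\le\Tr Y_t\cdot\Tr[Y_t^{-1}\bar M_t]\le\big(\Tr V_t+r\sigma+r\Tr\bar M_t^{1/2}\big)\sum_{i\le t}\beta^{(t-i)/2}p_{r,i}.
\]
Take square roots, sum with weights $w_t$, and take expectations. Cauchy--Schwarz and \eqref{eq:w} give $\cU^2\le2\cP_r(\cV+r\cN+r\cU)$. If $\cU\ge\cN$, then $\cV\le2\cU$, and \eqref{eq:Pr} yields
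\[
\cU\le5r\cP_r\le O(\xi_0)+\tfrac{160}{300}\,\cU .
\]
So in all cases $\cV\lesssim\xi_0+\cN$.

Since $\xi_0+\cN\lesssim\ell_0^2\Theta$, it follows that $\ell_0\le\ell+2\log\ell_0+O(1)$. Therefore $\ell_0\lesssim\ell$ and $\xi_0\lesssim\xi$.

\emph{Step 3: the gradient norm.}
Let $r=300\gamma$ and $\cG=\sum_t\E\|\bar G_t\|_{\rm nuc}$. By Cauchy--Schwarz,
\[
\|\bar G_t\|_{\rm nuc}^2\le p_{r,t}\Tr(B_t+r^2\Sigma+r^2\bar G_t\bar G_t^\top)^{1/2}\le p_{r,t}\big(\Tr V_t+r\sigma+r\|\bar G_t\|_{\rm nuc}\big).
\]
Another application of Cauchy--Schwarz, with \eqref{eq:V}, gives $\cG^2\le\cP_r(\tau\cV+Tr\sigma+r\cG)$. Now $\cP_r\lesssim\xi$, $\cV\lesssim\xi+\cN$, $r\lesssim\sqrt\tau$ and $Tr\sigma\lesssim\tau\cN$. Solving the quadratic inequality gives $\cG\lesssim\sqrt\tau\,\xi+\sqrt{\tau\cN\xi}$. Divide by $T$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:tuned}]
Here $\tau=T$, $\nu\le3$ and $\Theta\le(\ell_d+6)d\sqrt\epsilon$. Hence $\ell\lesssim\ell_d$ and $\xi\lesssim\xi':=\ell_d\sqrt{\Delta\Lambda}+\ell_d^2\gamma\sigma$. Since $d\sqrt\epsilon\le\xi'+\sigma\sqrt T$, Theorem~\ref{thm:main} gives the bound $O(\xi'/\sqrt T+\sqrt{\sigma\xi'}/T^{1/4})$. Expanding $\xi'$ proves the claim.
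\end{proof}

\section{Proof for the lower bound}\label{app:lower}

Notation in this appendix is local, and all instances start at the origin. It suffices to obtain the larger of the first two terms of $\Rate(m)$, and then the third term, on separate instances.

\subsection{The first two terms}
We use \cite[Lemma E.4]{tale}, which after rescaling reads as follows. For any distinct reals $y_0,\dots,y_{n-1}$ with $n\le\Delta\Lambda/(4\varepsilon^2)$, there is $f:\R\to\R$ with $\Lambda$-Lipschitz derivative, $f(y_0)-\inf f\le\Delta$, and $f'(y_i)=-\varepsilon$ for all $i$.

Put
\[
\varepsilon=\tfrac14\max\big\{\sqrt{\Delta\Lambda/T},\,(\Delta\Lambda\sigma^2/T)^{1/4}\big\},\qquad p=\frac{\varepsilon^2}{\varepsilon^2+\sigma^2},\qquad n=\Big\lfloor\frac{\Delta\Lambda}{4\varepsilon^2}\Big\rfloor .
\]
Since $\varepsilon^2\le\Delta\Lambda/16$, we have $n\ge\Delta\Lambda/(8\varepsilon^2)\ge2pT$. Work in a single coordinate. Let $y_i$ be the position of AdaGrad after $i$ gradients equal to $-\varepsilon/p$, and take $f$ from the lemma. The oracle returns $f'(y)+\varepsilon(1-Z/p)$ with $Z\sim\mathrm{Bernoulli}(p)$. It is unbiased and has variance $\sigma^2$. At each $y_i$ with $i<n$, it returns $0$ or $-\varepsilon/p$. By Markov's inequality, with probability at least $1/2$ fewer than $n$ of the $T$ draws have $Z=1$. On this event $|f'|=\varepsilon$ at every iterate.

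\subsection{The third term}
If $\min\{m,T\}$ is below an absolute constant, then the third term is at most a constant times the second, because $\sigma^2\le\Delta\Lambda$. So we may assume that
\[
N=\lfloor(\min\{m,T\}/3)^{1/3}\rfloor\ge1\qquad\text{satisfies}\qquad N^2e^{-N/32}\le1/4 .
\]
Decrease $\Delta$ to $\sigma^2/\Lambda$, and write $f(x)=(\sigma^2/\Lambda)\tilde f(\Lambda x/\sigma)$. This reduces the problem to $\Delta=\Lambda=\sigma=1$, with hyperparameters $\eta\Lambda/\sigma$ and $\epsilon/\sigma^2$. We must then prove a lower bound of order $\theta:=(N/T)^{1/4}$. Put
\[
a=\frac1{300N^2},\qquad D=\max\Big\{1,\frac{\eta\sqrt N}{20}\Big\},\qquad \Phi_*=\frac D{900},\qquad\varepsilon=\frac\theta{900},\qquad Y=\frac D\theta=\frac{\Phi_*}\varepsilon .
\]
Let $\varsigma(u)=3u^2-2u^3$ on $[0,1]$, extended by $0$ on the left and $1$ on the right. Then $0\le\varsigma'\le3/2$, $|\varsigma''|\le6$, and $\varsigma'\ge4/3$ on $[1/3,2/3]$.

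\paragraph{A slow coordinate.}
Let $y$ be a coordinate of the second block, and put $\psi(y)=1-\varsigma(\frac13+\frac y{3Y})$. Consider a loss $f=\Phi(x)\psi(y)$, where $x$ is the first block and $0\le\Phi\le\Phi_*$. Then $-\varepsilon/2\le\partial_yf\le0$ everywhere, and
\begin{equation}\label{eq:slow}
|\partial_yf|\ge4\varepsilon/9\qquad\text{whenever }\Phi(x)=\Phi_*\text{ and }0\le y\le Y .
\end{equation}
In coordinate $y$, the oracle returns $-1/(2\varepsilon)$ with probability $2\varepsilon|\partial_yf|\le\varepsilon^2$, and $0$ otherwise. It is unbiased and has variance at most $1/4$. The $i$-th nonzero output increases $y$ by at most $\eta/\sqrt i$. By Markov's inequality, with probability at least $3/4$ there are at most $4\varepsilon^2T$ nonzero outputs. On this event, every iterate satisfies
\begin{equation}\label{eq:y}
0\le y\le4\eta\varepsilon\sqrt T=\frac{\eta\sqrt N}{225\,\theta}\le Y .
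\end{equation}

\paragraph{Case 1: $\eta\sqrt N\le20$.}
Here $D=1$. Take $\Phi\equiv\Phi_*$. The initial gap and the smoothness are at most $1$, and \eqref{eq:slow} and \eqref{eq:y} give the claim.

\paragraph{Case 2: $\eta\sqrt N>20$ and $\epsilon\le Na^2$.}
We use masking to make the algorithm climb from $\Phi=0$ to $\Phi=\Phi_*$.

\emph{The loss.}
Since $3N^3\le m$, we can choose in the first block $N^2$ \emph{climbing} coordinates $x_1,\dots,x_{N^2}$ and $2N^3$ further coordinates, called \emph{masks}. Put
\[
\Phi(x)=\frac{aD}3\sum_{i=1}^{N^2}\varsigma(x_i/D).
\]
Then $f\ge0=f(0)$ and $0\le\partial_if\le a/2$. Also $\Phi=\Phi_*$ once all climbing coordinates are at least $D$. The gradient of $f$ is Lipschitz, and its only nonzero second derivatives satisfy
\[
|\partial_{ii}f|\le\frac{2a}D,\qquad|\partial_{iy}f|\le\frac a{4Y},\qquad|\partial_{yy}f|\le\frac{2\Phi_*}{3Y^2}.
\]
Let $H$ be the diagonal matrix of row sums of these bounds. By diagonal dominance, Assumption~\ref{ass:smooth} holds with this $H$. As $Y\ge D\ge1$, we have $\Tr H\le\frac1{150}+\frac1{600}+\frac1{1350}<1$.

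\emph{The oracle.}
Fix $R\in[64a\sqrt N,65a\sqrt N]$, to be chosen below. At a query point, the \emph{active} coordinate is the first climbing coordinate $i$ with $x_i<D$. Suppose that it exists and that at least $N^3$ masks equal zero. Then the oracle replaces the component $(\partial_if)e_i$ of the gradient by
\[
\begin{cases}
-ae_i&\text{with probability }\frac12(1-\partial_if/a)\ge\frac14\quad\text{(a plain step)},\\
ae_i\pm Re_j&\text{otherwise}\quad\text{(a masked step)}.
\end{cases}
\]
Here the sign is uniform, and $j$ is uniform among the masks that equal zero. All other components in the first block are exact. At all other query points the whole first block is exact.

This oracle is unbiased. Its covariance in the first block is at most the diagonal matrix with entries $a^2$ on climbing coordinates and $R^2/N^3$ on masks. Including the coordinate $y$,
\[
\Tr\Sigma^{1/2}\le N^2a+2N^{3/2}R+\tfrac12\le\tfrac{131}{300}+\tfrac12<1 .
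\]

\emph{Masks are not reused.}
Along the trajectory, each inactive climbing coordinate is either $0$ or at least $D$, so its partial derivative vanishes. As long as no mask is reused, $A=V_t^2$ is block diagonal over groups, each consisting of one climbing coordinate and the masks used with it. Only the active group moves. Up to relabeling and signs, its motion is determined by its sequence of plain and masked steps.

Fix such a sequence of length at most $N$. The position of a used mask is a real-analytic function of $R>0$. As $R\to\infty$, at each step $A^{1/2}/R$ tends, on the group, to the projection onto the masks used so far. The update $u=A^{-1/2}g$ has norm at most $1$ on the group and satisfies $(A^{1/2}/R)u=g/R$. Hence $u_j-g_j/R\to0$ for each used mask $j$, and its position tends to $\pm\eta$. This position therefore vanishes for at most countably many $R$. There are finitely many sequences, so we can choose $R$ for which no used mask is ever zero. Thus no mask is reused as long as each coordinate has been active for at most $N$ steps.

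\emph{The active coordinate climbs.}
Consider one of the first $N$ steps in which $i$ is active. Suppose that its group has seen $n_0$ plain and $n_1$ masked steps, including the current one. Then $A_{ii}=\epsilon+(n_0+n_1)a^2\le2Na^2$. By Jensen's inequality, a plain step increases $x_i$ by
\[
\eta a\,e_i^\top A^{-1/2}e_i\ge\eta aA_{ii}^{-1/2}\ge\eta/\sqrt{2N}.
\]
For a masked step, let $v$ be the normalized sum of the $n_1$ signed mask vectors $\pm e_j$. The span of $e_i$ and $v$ is invariant under $A$, and there $A$ acts as
\[
A'=\begin{pmatrix}A_{ii}&aR\sqrt{n_1}\\aR\sqrt{n_1}&\epsilon+R^2\end{pmatrix}.
\]
Let $\delta=\sqrt{\det A'}\ge\epsilon$ and $\vartheta=\Tr\sqrt{A'}\ge R$. The Cayley--Hamilton theorem gives $\sqrt{A'}=(A'+\delta I)/\vartheta$. Inverting,
\[
A^{-1/2}e_i=\frac{(\epsilon+R^2+\delta)e_i-aR\sqrt{n_1}\,v}{\delta\vartheta}.
\]
The current gradient has $\ip g{e_i}=a$ and $\ip gv=R/\sqrt{n_1}$. The terms in $R^2$ cancel, so a masked step decreases $x_i$ by only
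\[
\frac{\eta a(\epsilon+\delta)}{\delta\vartheta}\le\frac{2\eta a}R\le\frac\eta{32\sqrt N}.
\]
Suppose that $i$ is active for $N$ steps, of which at least $N/8$ are plain. After them,
\[
x_i\ge\eta\sqrt N\Big(\frac1{8\sqrt2}-\frac1{32}\Big)\ge\frac{\eta\sqrt N}{20}=D,
\]
so $i$ is no longer active.

\emph{Conclusion of Case 2.}
Suppose that all earlier climbing coordinates finished within $N$ steps each. Then at least $N^3$ masks equal zero throughout the first $N$ active steps of $i$. Each of these steps is plain with conditional probability at least $1/4$. By comparison with a binomial variable and Hoeffding's inequality, $i$ fails to finish within $N$ steps with probability at most $e^{-N/32}$. By a union bound, with probability at least $3/4$ we have $\Phi=\Phi_*$ from time $N^3\le T/3$ onward. This event and \eqref{eq:y} hold together with probability at least $1/2$. By \eqref{eq:slow}, the expected average gradient norm is at least $\frac12\cdot\frac23\cdot\frac49\,\varepsilon$, as required.

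\paragraph{Case 3: $\epsilon>Na^2$.}
Here $\epsilon\ge1/(300^2T)$. We use exact gradients and keep their dual norm equal to $1\ge\theta$.

Suppose first that $T\eta\le k\sqrt\epsilon/2$. Let $\bar x$ be the mean of the first coordinates of the $k$ blocks, and let $f=\varphi(\bar x)$. Here $\varphi'=-1$ up to $1/2$, then $\varphi'$ increases with slope $1$ until it reaches $0$, and it stays there. The gap is $1$. The matrix $H$ with entries $1/k$ on these $k$ coordinates shows that the smoothness is at most $1$. Each step increases $\bar x$ by at most $\eta/(k\sqrt\epsilon)$. So $\bar x\le1/2$ and $\|\nabla f\|_{\cH,*}=1$ throughout.

Suppose instead that $T\eta>k\sqrt\epsilon/2$. In one coordinate, let $y_0<\dots<y_T$ be the iterates produced by the constant gradient $-1$. Consecutive points are at distance at least
\[
\frac\eta{\sqrt{\epsilon+T}}\ge\frac k{2T\sqrt{1+300^2T^2}}\ge4 .
\]
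Between consecutive points, let $f'$ run through the values $-1,0,1,0,-1$ with slopes $\pm1$, pausing at $0$ to use up any extra length. Put $f'=-1$ to the left of $y_0$. To the right of $y_T$, let $f'$ increase with slope $1$ to $0$ and stay there. Then $f'$ is $1$-Lipschitz, $f(y_t)=f(y_0)$ for all $t$, and $f\ge f(y_0)-1/2$. The algorithm visits the points $y_t$, where $|f'|=1$.

This completes the proof of Theorem~\ref{thm:lower}. \qed

\subsection{One-sided Shampoo}
\begin{proof}[Proof of Corollary~\ref{cor:shampoo}]
Let $m=T$. Embed $\R^{mk}$ in $\R^{mk\times k}$ by placing block $i$ in the corresponding $m$ rows of column $i$. Let the loss and the oracle depend only on these entries. The image $G$ of a vector $g$ satisfies $GG^\top=\Pi(gg^\top)$, where $\Pi$ is the projection for $\cH_{m,k}$. For one-sided Shampoo, the projected outer product is $k^{-1}GG^\top\otimes I_k$. Hence one-sided Shampoo with parameters $(\eta,\epsilon)$ reproduces block-diagonal AdaGrad with parameters $(\eta\sqrt k,k\epsilon)$.

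Under this embedding, the dual norm and $\sigma$ are multiplied by $\sqrt k$. The matrix $H\otimes I_k$ certifies smoothness $k\Lambda$, and $\Delta$ is unchanged. Apply Theorem~\ref{thm:lower} with parameters $(\Delta,\Lambda/k,\sigma/\sqrt k)$. The resulting lower bound is of order $\sigma T^{1/12}T^{-1/4}=\sigma T^{-1/6}$.
\end{proof}

\end{document}
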